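\documentclass[11pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Ex}

\newcommand{\define}{\triangleq}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ced}{C_{\mathrm{ED}}}
\newcommand{\Cnc}{C_{\mathrm{nc}}^{\mathrm{sl}}}
\newcommand{\Cc}{C_{\mathrm{c}}}
\newcommand{\Cj}{C_{\mathrm{joint}}}
\newcommand{\Rred}{\mathscr{R}_{\mathrm{red}}}
\newcommand{\CalK}{\mathcal{K}}

\begin{document}

\title{\huge A Short Proof of Causal and Single-Letter Rate Loss for the BB84
Channel with Classical State, with a Broadcast Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a noisy BB84 channel whose basis is a random state known only to the
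transmitter, Bernard and Padakandla showed that the causal capacity equals the
single-letter non-causal rate, and found this rate in closed form. They proved
that it is strictly below the capacity with a state-informed receiver whenever
the state is non-deterministic and the latter capacity is positive. We give a
short proof of these results over their full parameter range. The formula comes
from one use of data processing, and the strict loss from the triangle
inequality and concavity of binary entropy. Under their parameter conditions
and with a positive cost budget, we also reprove that coset codes outperform a
reduced class of unstructured strategies on a $3$-user classical-quantum
broadcast channel.
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

To show that one rate expression in network information theory is strictly
smaller than another, one usually has to control every choice of an auxiliary
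random variable (RV). Statements of \emph{rate loss}, which measure the price of
withholding side information from one terminal, are of this kind. In source
coding they go back to Wyner and Ziv \cite{WZ}. In channel coding, the side
information is a state that the transmitter (Tx) learns causally \cite{Shannon}
or non-causally \cite{GP}, and one asks what is lost when the receiver (Rx)
does not learn it. Such losses matter beyond the point-to-point setting.
Padakandla and Pradhan \cite{PP} used one to separate coset codes from
unstructured IID codes on a classical broadcast channel with three Rxs.

Coding theorems for a classical-quantum (CQ) channel with classical state at the
Tx (QSTx) are due to Boche, Cai and N\"otzel \cite{BCN}. The work closest to
ours is that of Bernard and Padakandla \cite{BP}, whose main result is a rate
loss for a non-commutative QSTx built from the BB84 states. It consists of an
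exact formula for the causal capacity and the single-letter non-causal rate
\cite[Prop.~1]{BP}, and a strict comparison with the state-informed capacity
for non-degenerate parameters \cite[Prop.~2]{BP}. Their formula rests on a
convexity lemma, proved by computing a second derivative and bounding it through
two further auxiliary functions. Their comparison differentiates the formula in
the state probability, separately in two regimes.

In Sec.~\ref{Sec:QSTx} we prove both statements in full without either
computation. Two observations suffice. First, given the auxiliary RV, the output
has the same entropy as the output of an \emph{idle} Tx that always sends $0$.
The idle output is prepared from the state alone, so data processing disposes of
the auxiliary RV. Second, the two rates being compared are the drops of one
concave decreasing function over two intervals. By the triangle inequality, the
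interval on the left is no longer than the other. Like \cite{BP}, we do not
evaluate the regularized non-causal capacity.

Sec.~\ref{Sec:BC} treats the application in \cite{BP} to a $3$-user CQ broadcast
channel ($3$-CQBC). There, achievability is deduced from the general inner bound
of Gouiaa and Padakandla \cite{GouPad}, which relies on simultaneous decoding.
We show that point-to-point decoders, used in succession, are enough. For the
reduced unstructured class of \cite{BP}, we derive linear rate inequalities.
These pass to the closure of the region with no bound on the auxiliary
alphabets.

The examples, the Bloch-vector description, the optimal test channel and the
plan of the broadcast converse are taken from \cite{BP}. Writing a capacity as
an output entropy minus a noise entropy is familiar from modulo-additive
channels with state \cite{EZ}. Decoding a sum of codewords originates with
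K\"orner and Marton \cite{KM} and is used for broadcast in \cite{PP,Pad,GouPad}.
Successive decoding by gentle measurements is due to Winter \cite{Winter}.

\medskip\noindent\textbf{Notation.}
RVs take finitely many values and logarithms are to base $2$. We write $H$ for
Shannon or von Neumann entropy, so that $I(U;B)=H(B)-H(B|U)$ is the Holevo
information when $B$ is quantum. Binary entropy is $h_2$, and
$p*p'\define p(1-p')+(1-p)p'$. The Euclidean norm is $\|\cdot\|$, and
$\mathsf X,\mathsf Z$ are the Pauli matrices.

\section{Rate Loss via the Idle Output}
\label{Sec:QSTx}

A QSTx with binary input has an IID state $S$ and delivers a system $B$ in the
state $\rho_{x,s}$ when the input is $x$ and $S=s$. Inputs are subject to an
average Hamming cost $\tau$. A \emph{test channel} is a conditional PMF $p(u|s)$
together with a map $X=x(U,S)$. It is \emph{admissible} if $\E[X]\le\tau$, and
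\emph{causal} if $U$ is independent of $S$. The single-letter non-causal rate is
\begin{equation}
\label{Eqn:Cnc}
\Cnc\define\sup\,[\,I(U;B)-I(U;S)\,],
\end{equation}
the supremum being over admissible test channels. We start from the same known
coding theorem as \cite{BP}, in the cost-constrained form used there.

\begin{theorem}[Causal capacity \cite{BCN}]
\label{Thm:Causal}
When the Tx learns the state causally and the Rx does not learn it, the capacity
$\Cc$ is the maximum of $I(U;B)$ over admissible causal test channels.
\end{theorem}

\subsection{The Noisy BB84 Channel}

\begin{ex}[\cite{BP}]
\label{Ex:QSTx}
Fix $q\in[0,1]$ and $\tau,\delta\in[0,\frac12]$. The state is $S\sim\Ber(q)$,
the cost budget is $\tau$, and
\begin{equation}
\label{Eqn:States}
\rho_{x,0}=\tfrac12\bigl(I+(-1)^x(1-2\delta)\mathsf Z\bigr),\qquad
\rho_{x,1}=\tfrac12\bigl(I+(-1)^x(1-2\delta)\mathsf X\bigr).
\end{equation}
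That is, the input bit is flipped with probability $\delta$ and then written in
the BB84 basis selected by $S$.
\end{ex}

Put $c\define1-2\tau$ and
\[
J(y)\define h_2\Bigl(\frac{1+(1-2\delta)y}{2}\Bigr),\qquad y\in[0,1].
\]
The function $J$ is non-increasing. For $\delta<\frac12$ it is strictly
decreasing and strictly concave. An Rx that knows $S$ faces a binary symmetric
channel with crossover probability $\delta$, denoted BSC($\delta$), in either
state. Since $1-2(\tau*\delta)=(1-2\delta)c$, the state-informed capacity is
\begin{equation}
\label{Eqn:Ced}
\Ced=h_2(\tau*\delta)-h_2(\delta)=J(c)-J(1).
\end{equation}
The rate for an uninformed Rx is expressed through
\begin{gather*}
\CalK\define\{(\alpha,\beta):|\alpha|\le q,\ |\beta|\le1-q,\ \alpha+\beta\ge c\},\\
r(q)\define\|(q,1-q)\|,\qquad d_*\define\min_{v\in\CalK}\|v\|.
\end{gather*}

\begin{proposition}
\label{Prop:Formula}
In Ex.~\ref{Ex:QSTx}, for all $q\in[0,1]$ and $\tau,\delta\in[0,\frac12]$,
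\begin{equation}
\label{Eqn:Formula}
\Cc=\Cnc=J(d_*)-J(r(q)),
\end{equation}
where
\[
d_*=\begin{cases}
\sqrt{q^2+(1-q-2\tau)^2},&\tau<\frac12-q,\\
(1-2\tau)/\sqrt2,&\tau\ge|q-\frac12|,\\
\sqrt{(q-2\tau)^2+(1-q)^2},&\tau<q-\frac12.
\end{cases}
\]
\end{proposition}

\begin{proof}
Represent the qubit state
$\frac12\bigl(I+(1-2\delta)(\alpha\mathsf X+\beta\mathsf Z)\bigr)$ by the vector
$(\alpha,\beta)$. Its entropy is $J(\|(\alpha,\beta)\|)$, and mixing states
averages their vectors. The vector of $\rho_{x,s}$ is $(-1)^x(s,1-s)$.

Fix a test channel, and let $v\define\E[(-1)^X(S,1-S)]$, so that $H(B)=J(\|v\|)$.
Let the \emph{idle output} $B'$ be a qubit prepared in the state $\rho_{0,S}$,
so that $H(B')=J(r(q))$. Given $U=u$, and with $q_u\define\Pr[S=1|U=u]$, the
vector of $B'$ is $(q_u,1-q_u)$ and that of $B$ is $(\pm q_u,\pm(1-q_u))$. The
norms agree, so $H(B|U)=H(B'|U)$. Hence
\begin{equation}
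\label{Eqn:Identity}
I(U;B)-I(U;S)=J(\|v\|)-J(r(q))-\bigl[I(U;S)-I(U;B')\bigr].
\end{equation}
As $B'$ is prepared from $S$ alone, the bracket is non-negative by data
processing (the Appendix recalls a proof). For a causal test channel, both of
its terms vanish.

The coordinates of $v$ are at most $q$ and $1-q$ in absolute value, and they sum
to $1-2\E[X]$. So the test channel is admissible exactly when $v\in\CalK$.
Moreover, every point of $\CalK$ arises from a causal test channel: take a pair
of bits $U=(U_0,U_1)$ independent of $S$, send $X=U_S$, and choose the two biases
in $v=\bigl(q\,\E[(-1)^{U_1}],(1-q)\,\E[(-1)^{U_0}]\bigr)$. Since $J$ is
non-increasing, maximizing \eqref{Eqn:Identity} gives \eqref{Eqn:Formula}.

To evaluate $d_*$, assume by symmetry that $q\le\frac12$. On $\CalK$ we have
$\alpha+\beta\ge c\ge0$ and $\beta-\alpha\ge c-2q$, so
\[
2(\alpha^2+\beta^2)=(\alpha+\beta)^2+(\beta-\alpha)^2\ge c^2+\max\{c-2q,0\}^2.
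\]
Equality holds at $(q,c-q)\in\CalK$ if $c>2q$, and at
$(\frac c2,\frac c2)\in\CalK$ otherwise.
\end{proof}

The rate loss does not require the piecewise expression. We use only that the
slope of a chord of a strictly concave function strictly decreases when either
endpoint moves to the right. Let $\delta<\frac12$, $0\le d<r\le1$ and
$d\le y<1$. Moving from $[d,r]$ to $[d,1]$ and then to $[y,1]$ gives
\begin{equation}
\label{Eqn:Chord}
J(d)-J(r)\le\frac{r-d}{1-y}\,\bigl[J(y)-J(1)\bigr],
\qquad\text{strictly if }r<1.
\end{equation}

\begin{proposition}
\label{Prop:Loss}
In Ex.~\ref{Ex:QSTx}, let $\tau>0$ and $\delta<\frac12$. Then $\Cc=\Cnc<\Ced$
for $q\in(0,1)$, and $\Cc=\Cnc=\Ced$ for $q\in\{0,1\}$.
\end{proposition}

\begin{proof}
Write $r=r(q)$, and note that $c<1$. The point $c\cdot(q,1-q)$ lies in $\CalK$,
so $d_*\le cr$. If $(\alpha,\beta)\in\CalK$ has norm $d_*$, the triangle
inequality gives
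\[
r-d_*\le\|(q-\alpha,\,1-q-\beta)\|\le(q-\alpha)+(1-q-\beta)\le1-c.
\]
For $q\in\{0,1\}$ we have $r=1$. The two bounds then force $d_*=c$, and
\eqref{Eqn:Formula} equals \eqref{Eqn:Ced}. For $q\in(0,1)$ we have $r<1$, and
\eqref{Eqn:Chord} with $d=d_*$ and $y=c$ yields
\[
J(d_*)-J(r)<\frac{r-d_*}{1-c}\,\Ced\le\Ced.\qedhere
\]
\end{proof}

\section{Avoiding the Rate Loss over a $3$-CQBC with Coset Codes}
\label{Sec:BC}

In the broadcast example, the state of Ex.~\ref{Ex:QSTx} is the sum of the
signals meant for two other Rxs.

\begin{ex}[\cite{BP}]
\label{Ex:BC}
Fix $\tau\in(0,\frac12]$, $\delta_1\in[0,\frac12)$ and
$\delta_2,\delta_3\in[0,\frac12]$. The Tx sends three bits $X_1,X_2,X_3$, subject
to $\E[X_1]\le\tau$. Let $S\define X_2\oplus X_3$. Rx $1$ obtains a qubit $B_1$
in the state $\rho_{X_1,S}$ of \eqref{Eqn:States}, with $\delta=\delta_1$. For
$k=2,3$, Rx $k$ obtains the output $Y_k$ of a BSC($\delta_k$) with input $X_k$.
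Given the input, the three outputs are in a product state.
\end{ex}

From now on $J$ is taken with $\delta=\delta_1$. For $\lambda\in[0,1]$ let
\[
F(\lambda)\define h_2(\lambda*\delta_1)-h_2(\delta_1)=J(|1-2\lambda|)-J(1),
\]
and set
\[
C_1\define F(\tau),\qquad C_k\define1-h_2(\delta_k)\ \ (k=2,3),\qquad
\Cj\define J(c/\sqrt2)-J(1).
\]
For independent $X_1\sim\Ber(\tau)$ and $S\sim\Ber(\frac12)$, we have
$\Cj=I(X_1,S;B_1)$ and $C_1=I(X_1;B_1|S)$. Thus
\begin{equation}
\label{Eqn:Chain}
\Cj-C_1=I(S;B_1).
\end{equation}
The condition $C_1+C_2<\Cj$ of \cite{BP} therefore lets Rx $1$ decode the
interference first, treating its own codeword as noise. We use two standard
facts to make this precise.
\begin{itemize}
\item \emph{Point-to-point coding} (see \cite[Sec.~3]{Cheng}). Fix a CQ channel
with input $V\sim p$ and output $B$, and a rate $R<I(V;B)$. A random codebook of
at most $2^{nR}$ pairwise independent words, each with law $p^n$, has a decoding
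POVM whose expected average error tends to $0$.
\item \emph{Gentle measurement} \cite[Sec.~9.4]{Wilde}. If $\rho$ is a state,
$0\le\Lambda\le I$ and $\tr\Lambda\rho=1-\epsilon$, then
$\|\sqrt\Lambda\rho\sqrt\Lambda-\rho\|_1\le2\sqrt\epsilon$.
\end{itemize}

\begin{theorem}
\label{Thm:Coset}
In Ex.~\ref{Ex:BC}, suppose $\delta_2\le\delta_3<\frac12$ and $C_1+C_2<\Cj$.
Then $(C_1,C_2,C_3)$ is achievable with nested coset codes for Rxs $2$ and $3$.
\end{theorem}

\begin{proof}
It suffices to achieve all rates $0<R_j<C_j$ with $R_3\le R_2$. By
\eqref{Eqn:Chain} and continuity, there is $\tau'<\tau$ such that
$R_1<F(\tau')$ and $R_2<I(S;B_1)$ when $X_1\sim\Ber(\tau')$.

Draw the codebook of Rx $1$ IID $\Ber(\tau')$. Independently, draw a uniform
binary $\lfloor nR_2\rfloor\times n$ matrix $G$ and uniform
$b_2,b_3\in\mathbb F_2^n$. For $k=2,3$, encode the
$\lfloor nR_k\rfloor$-bit message $m_k$ as $m_kG\oplus b_k$, with $m_3$ padded by
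zeros. The state sequence
\[
s^n=(m_2\oplus m_3)G\oplus b_2\oplus b_3
\]
is then a word, with uniform index, of a third coset code of rate at most $R_2$.
Each of the three coset codes has uniform and pairwise independent words. In
particular, Rxs $2$ and $3$ decode reliably.

Averaged over its own codebook, Rx $1$ receives $s^n$ through the memoryless
channel $s\mapsto(1-\tau')\rho_{0,s}+\tau'\rho_{1,s}$. So a POVM depending only
on $G$ and $b_2\oplus b_3$ recovers $s^n$ with expected error $\epsilon_n\to0$.
Rx $1$ applies this POVM and then measures each qubit in the decoded basis. With
the true $s^n$ and the undisturbed state, this second measurement would give a
BSC($\delta_1$), over which $R_1<F(\tau')$ is reliable. By gentle measurement and
Jensen's inequality, the first step adds at most $2\sqrt{\epsilon_n}$ to the
expected error.

The average cost of the code converges in probability to $\tau'<\tau$. Hence
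some sequence of codes has vanishing error and meets the cost constraint.
\end{proof}

In \cite[Thm.~2]{BP} the conclusion is phrased through membership in the inner
bound of \cite{GouPad}. Thm.~\ref{Thm:Coset} is its operational conclusion,
obtained without that bound.

\medskip\noindent\textbf{The reduced unstructured class.}
In the class considered in \cite{BP}, message $k\in\{2,3\}$ is split into a part
of rate $\nu_k$, carried by $T_k$ and also decoded by Rx $1$, and a private part
of rate $L_k$, carried by $V_k$. With $T\define(T_2,T_3)$, its test channels have
a law $p(t)\,p(v_1|t)\,p(v_2|t_2)\,p(v_3|t_3)$ and inputs $X_1=f_1(T,V_1)$,
$X_k=f_k(T_k,V_k)$, where $\E[X_1]\le\tau$. Its rates satisfy $R_k=\nu_k+L_k$
and, among other packing constraints,
\begin{equation}
\label{Eqn:Packing}
R_1\le I(V_1;B_1|T),\qquad L_k\le I(V_k;Y_k|T_k),\qquad
R_1+\nu_2+\nu_3\le I(V_1,T;B_1).
\end{equation}
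Let $\Rred(\tau)$ be the closed convex hull of all triples that satisfy
\eqref{Eqn:Packing} for some such test channel and rate split. It contains the
region $\mathscr R_{\mathrm{u,red}}(\tau)$ of \cite{BP}.

\begin{proposition}
\label{Prop:Unstructured}
In Ex.~\ref{Ex:BC}, every $(C_1,R_2,R_3)\in\Rred(\tau)$ has
$R_2+R_3\le1-h_2(\tau*\delta_1)$. In particular, if
$h_2(\tau*\delta_1)+1>h_2(\delta_2)+h_2(\delta_3)$, then
$(C_1,C_2,C_3)\notin\Rred(\tau)$.
\end{proposition}

\begin{proof}
Fix a test channel and rates satisfying \eqref{Eqn:Packing}. Given $T_2$, the bit
$X_2$ is independent of $(T_3,X_3)$, so
\[
L_2\le H(X_2|T_2)=H(X_2|T,X_3)=H(S|T,X_3)\le H(S|T).
\]
The same bound holds for $L_3$. Also $I(V_1,T;B_1)\le1-h_2(\delta_1)$, because
$B_1$ is a qubit and every $\rho_{x,s}$ has entropy $h_2(\delta_1)$. Therefore
\begin{equation}
\label{Eqn:Sum}
R_1+R_2+R_3\le1-h_2(\delta_1)+2H(S|T).
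\end{equation}

We now bound $H(S|T)$ by the rate loss. Given $T=t$, the RVs $V_1$ and $S$ are
independent. Let $q_t\define\Pr[S=1|T=t]$ and $\tau_t\define\Pr[X_1=1|T=t]$. By
\eqref{Eqn:Identity}, and then \eqref{Eqn:Chord} with $y=|1-2\tau_t|$,
\[
I(V_1;B_1|T=t)=J\bigl(y\,r(q_t)\bigr)-J\bigl(r(q_t)\bigr)\le r(q_t)F(\tau_t).
\]
(If $y=1$, both sides are $0$.) Hence $R_1\le\E[r(q_T)F(\tau_T)]$.

Let $\ell$ be the tangent line to $F$ at $\tau$. Its slope is finite and
non-negative because $0<\tau\le\frac12$, so $\E[\ell(\tau_T)]\le C_1$. The
continuous function
\[
\Delta(q,\lambda)\define\ell(\lambda)-r(q)F(\lambda)
=[\ell(\lambda)-F(\lambda)]+[1-r(q)]F(\lambda)
\]
is non-negative on $[0,1]^2$, and $\E[\Delta(q_T,\tau_T)]\le C_1-R_1$. Since $F$
is strictly concave and $F(\tau)>0$, it vanishes only where $\lambda=\tau$ and
$q\in\{0,1\}$. So for $\epsilon\in(0,1)$ it has a positive minimum $1/K_\epsilon$
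on the compact set where $h_2(q)\ge\epsilon$. It follows that
$h_2(q)\le\epsilon+K_\epsilon\Delta(q,\lambda)$ on all of $[0,1]^2$. Averaging
gives $H(S|T)\le\epsilon+K_\epsilon(C_1-R_1)$, and \eqref{Eqn:Sum} yields
\[
R_1+R_2+R_3\le1-h_2(\delta_1)+2\epsilon+2K_\epsilon(C_1-R_1).
\]
This linear inequality does not depend on the test channel, so it holds
throughout $\Rred(\tau)$. Set $R_1=C_1$ and let $\epsilon\to0$.
\end{proof}

The assumption $\tau>0$ in Ex.~\ref{Ex:BC} is implicit in \cite[Prop.~3]{BP} and
cannot be dropped. At $\tau=0$ we have $C_1=0$, and constant $T_2,T_3$ already
give $(0,C_2,C_3)$. Finally, the parameters proposed in \cite{BP} meet the
hypotheses of both results.

\begin{corollary}
In Ex.~\ref{Ex:BC} with
$(\tau,\delta_1,\delta_2,\delta_3)=(0.05,\,0,\,0.158,\,0.159)$, the triple
$(C_1,C_2,C_3)$ is achievable with nested coset codes and lies outside
$\Rred(\tau)$.
\end{corollary}

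\begin{proof}
To within $10^{-3}$, we have $C_1=0.286$, $C_2=0.370$, $C_3=0.368$ and
$\Cj=0.684$. Thus $C_1+C_2<\Cj$ and $C_2+C_3>1-C_1=1-h_2(\tau*\delta_1)$. Apply
Thm.~\ref{Thm:Coset} and Prop.~\ref{Prop:Unstructured}.
\end{proof}

\appendices
\section{Data Processing for a Classical Input}

The inequality applied to \eqref{Eqn:Identity} is the textbook data processing
inequality \cite{Wilde}. In the case we need, it does not require strong
subadditivity and follows directly from operator concavity of the logarithm
\cite[Ch.~V]{Bhatia}.

\begin{lemma}
Let $U,S$ be RVs, and let $B'$ be in the state $\theta_s$ whenever $(U,S)=(u,s)$.
Then $I(U;B')\le I(U;S)$.
\end{lemma}

\begin{proof}
By continuity, assume that all $p(u,s)$ are positive and all $\theta_s$ are
invertible. Let $\omega_u\define\sum_sp(s|u)\theta_s$ and
$\omega\define\sum_up(u)\omega_u$. For each $s$, operator concavity and Bayes'
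rule give
\[
\sum_up(u|s)\log\frac{\omega_u}{p(s|u)}
\le\log\sum_u\frac{p(u|s)}{p(s|u)}\,\omega_u=\log\frac{\omega}{p(s)}.
\]
Take the trace against $p(s)\theta_s$ and sum over $s$. The result is
$H(S|U)-H(B'|U)\le H(S)-H(B')$, which is the claim.
\end{proof}

\end{document}
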